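# Benign Bandits and the Order of the Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale bound the regret of bandit linear optimization by the total variation $Q$ of the cost vectors, a quantity that ignores their order. We show that order can matter by a factor of $\sqrt n$ in dimension $n$, up to logarithms.

For every $n=3k\ge 6$ we construct a polytope in the unit ball of $\mathbb R^n$ with the following properties, for a known horizon $T$ and a known $1\le Q\le T$. Every sequence of variation at most $Q$, presented in random order, admits regret $O(\sqrt Q\log(nT))$, and so do i.i.d. costs. In the worst order, every algorithm has regret $\Omega(\sqrt{nQ})$ once $T\ge n^{93}$. The hard sequence is i.i.d. noise plus a drift of variation only $\mathrm{poly}(n)\,Q/T$.

For $Q=T$ the exponent of $n$ is optimal. On any finite set in the unit ball, i.i.d. regret $\kappa\sqrt m$ at all horizons $m\le T$, with $\kappa\ge1$, implies adversarial regret $O(\kappa\sqrt{nT}\log T)$.

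**Keywords:** bandit linear optimization, variation bounds, random order, lower bounds

## 1. Introduction

Imagine a commuter who lives through a year of traffic, and a second commuter who meets the same days in shuffled order. They share a best fixed route and an average day, and their days vary equally around that average. Each learns only the duration of the trips she takes. Does the second commuter have an easier task?

Bandit linear optimization is the abstract form of this problem. Abernethy et al. (2008) gave an efficient algorithm whose regret grows as $\sqrt T$. Hazan and Kale (2011) replaced $T$ by the total variation $Q$, and proposed such bounds as a bridge between stochastic and worst-case costs. The strongest form of this proposal is that, on every decision set, an arbitrary sequence is about as easy as an i.i.d. sequence of the same variation.

There is good evidence for this.

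- With full information, regret $O(\sqrt Q)$ is possible in any order, on any convex subset of the unit ball (Hazan and Kale, 2008).
- For $n$ arms, the bandit bound $O(\sqrt{Q\log n}+n\log^2T)$ of Bubeck et al. (2018) nearly matches the i.i.d. lower bound of Gerchinovitz and Lattimore (2016).
- For general sets, Ito et al. (2020) obtain a leading term $\tilde O(n\sqrt Q)$, and linear dependence on $n$ is already forced by i.i.d. costs (Shamir, 2015).
- Ezer et al. (2026) study i.i.d. cost vectors directly, and their worst-case rates on $\ell_p$ balls agree with the adversarial ones up to logarithms.

In this paper we show that the proposal is false in general. We construct a polytope on which shuffled costs have regret $O(\sqrt Q\log(nT))$, which is the full-information rate up to a logarithm. For $T\ge n^{93}$, unshuffled costs force regret $\Omega(\sqrt{nQ})$. We also prove that, when $Q=T$, no finite decision set has a larger gap in the sense made precise in Theorem 4.

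We know of no published polynomial separation of this kind. Jin (2026) separates adaptive from oblivious choices of changing action sets, whereas our set is fixed. Random order (Garber et al., 2020) and noise with a drifting mean (Sachs et al., 2022) have been studied with full information.

The difficulty is that an i.i.d. adversary can usually combine several hard problems and pose them all at once. Our polytope prevents this. It contains $k$ two-armed problems, and the $s$-th is hard only when the mean cost commits to the answers of the previous ones. From Shamir (2015) we borrow the idea of putting the noise in one coordinate and using the mean cost to keep the player where that noise is large. The new ingredients are the polytope and a lemma showing that a rough estimate of any fixed mean leaves only logarithmically many noisy candidates.

## 2. Preliminaries

The decision set $\mathcal K$ and the cost vectors $f_1,\dots,f_T$ lie in the Euclidean unit ball of $\mathbb R^n$. We identify vectors with linear functionals. In round $t$ the player chooses $y_t\in\mathcal K$ and observes only $f_t(y_t)$. Define

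$$\mathrm{Regret}_T=\sum_t f_t(y_t)-\min_{y\in\mathcal K}\sum_t f_t(y),\qquad Q_T=\sum_t\|f_t-\mu\|^2,$$

where $\mu$ is the average of the $f_t$.

The adversary is oblivious. In *random order*, its sequence is permuted uniformly before play. An i.i.d. sequence *has variation at most $Q$* if $T\,\mathbf E\|f_1-\mathbf Ef_1\|^2\le Q$. The player knows $T$ and $Q$. We make no claims about running time, and $O(\cdot)$ hides only absolute constants.

### 2.1 Sampling Without Replacement

We use two standard facts. First, the average of $s$ draws without replacement has variance at most $1/s$ times the population variance.

Second, Bernstein's inequality remains valid without replacement (Hoeffding, 1963, Theorem 4). Suppose the population has mean zero, entries in $[-2,2]$ and variance at most $v/s$. Then with probability $1-\delta$, the sum of $s$ draws has absolute value $O(\sqrt{v\log(2/\delta)}+\log(2/\delta))$.

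### 2.2 Hellinger Distance

Let $h(P,P')=1-\int\sqrt{dP\,dP'}$. Recall that $\mathrm{TV}\le\sqrt{2h}$ and $\mathrm{KL}\ge2h$. We include the following chain rule for completeness.

**Lemma 1** *Let $P,P'$ be the laws of a player's history in two environments. Let $h_t$ be the value of $h$ between the two conditional laws of the $t$-th feedback, given the past and $y_t$. Then $h(P,P')\le\frac12(\mathbf E_P+\mathbf E_{P'})\sum_th_t$.*

**Proof** The player's choices have the same conditional law in both environments, so they do not change $\int\sqrt{dP\,dP'}$. Revealing the $t$-th feedback decreases it by $\int h_t\sqrt{dP\,dP'}$, where the integral is over histories up to $y_t$. Apply $\sqrt{ab}\le(a+b)/2$ and sum over $t$. ∎

## 3. The Main Theorem and Construction

**Main result.**

**Theorem 2** *Let $k\ge2$ and $n=3k$. There is a finite set $\mathcal V$ in the unit ball of $\mathbb R^n$ such that $\mathcal K=\mathrm{conv}(\mathcal V)$ has the following properties for all $1\le Q\le T$.*

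*(a) An algorithm playing only points of $\mathcal V$ has expected regret $O(\sqrt Q\log(nT))$ on every sequence with $Q_T\le Q$ presented in random order. The same bound holds on every i.i.d. sequence of variation at most $Q$.*

*(b) If $T\ge n^{93}$, there is a random sequence, always satisfying $Q_T\le Q$, on which every algorithm playing in $\mathcal K$ has expected regret at least $\sqrt{kQ}/1200$. It is the sum of mean-zero i.i.d. noise and an independent drift $(d_t)$ with $\sum_t\|d_t\|^2\le n^{93}Q/T$.*

By averaging, every algorithm has a fixed sequence satisfying the bound in (b). For $T$ polynomial in $n$, the ratio between the two parts is $\Omega(\sqrt n/\log n)$. We have not optimized the exponent 93.

The drift in (b) is very small. Taking $Q=T$ to be a large power of $n$ therefore rules out any bound on $\mathcal K$ of the form

$$\mathrm{polylog}(nT)\Big(\sqrt{\text{variation of the noise}}+\mathrm{poly}(n)\big(1+\sqrt{\text{variation of the drift}}\big)\Big).$$

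**Partial shuffling.** The proof also determines the rates between the two extremes.

**Corollary 3** *Let $1\le S\le k$ divide $T$, with $T\ge n^{93}$ and $S\le Q\le T$. Split time into $S$ equal consecutive blocks. Suppose each block has variation at most $Q/S$ around its own mean and is shuffled independently. Then the minimax regret on $\mathcal K$ is $\Omega(\sqrt{SQ})$ and $O(\sqrt{SQ}\log(nT))$.*

**The largest possible gap.** Since $Q_T\le T$ always holds, the case $Q=T$ places no restriction on the costs. In that case we have a converse.

**Theorem 4** *Let $\mathcal V$ be any finite subset of the unit ball, and let $\kappa\ge1$ and $T\ge2$. Suppose that for each $m\le T$, some algorithm playing in $\mathcal V$ has expected $m$-round regret at most $\kappa\sqrt m$ on all i.i.d. costs in the unit ball. Then some algorithm playing in $\mathcal V$ has expected regret $O(\kappa\sqrt{nT}\log T)$ on every sequence in the unit ball.*

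The set of Theorem 2 satisfies this hypothesis with $\kappa=O(\log(nT))$. Hence the factor $\sqrt n$ cannot be replaced by a smaller power of $n$.

### 3.1 Overview of the Construction

The polytope is a thin needle. At its tip are *nodes*, indexed by a binary tree. At its base, near the origin, are *probes*, whose observed costs are almost free of noise. The probes reveal the mean cost cheaply unless the mean cost makes them expensive.

Fix an orthogonal basis

$$\mathbf u,\quad \mathbf a_1,\dots,\mathbf a_k,\quad\mathbf b_1,\dots,\mathbf b_k,\quad\mathbf c_1,\dots,\mathbf c_{k-1},$$

in which $\mathbf u$ has length $1/2$ and the other vectors have length $n^{-15}$. Write $u,a_s,b_s,c_j$ for the coordinate functionals. Thus $\|u\|=2$, and the others have norm $n^{15}$. Put $\mathbf A_j=\sum_{s\ge j}\mathbf a_s$.

The probes are the vectors

$$\mathbf a_s\pm\mathbf b_s\quad(1\le s\le k),\qquad \mathbf q_j^{\pm}=\mathbf A_{j+1}\pm\mathbf c_j\quad(1\le j<k).$$

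There is a node $z_v$ for each string $v\in\{\pm1\}^r$ of depth $0\le r\le k$. The root is $z_\emptyset=\mathbf u$. If $v$ has depth $r\ge1$ and parent $v^-$, then

$$z_v=z_{v^-}+v_r\mathbf b_r-12\sum_{j\ge r}\mathbf A_j+26k\sum_{j<r}\mathbf q_j^{v_j}.\tag{1}$$

The first increment in (1) carries the $r$-th two-armed problem. The second rewards depth, at a decreasing rate. The third charges for each earlier sign that the cost vector does not clearly prefer.

Finally, let

$$N=u+n^{-9}\sum_sa_s,\qquad\bar z=z/N(z),\qquad\eta=n^{-5}.$$

The set $\mathcal V$ consists of $\bar z$ for all nodes and probes $z$, and we use the same two names for these normalized points. Like the simplex, $\mathcal K$ lies in a hyperplane, namely $N=1$.

For a leaf $w\in\{\pm1\}^k$, the *penalty* for problem $s$ is

$$p_s=6s(s+1)\,u+a_s-\sum_{j<s}w_jc_j .$$

It depends only on $w_1,\dots,w_{s-1}$.

### 3.2 The Algorithm for Random Order

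The algorithm combines phased elimination, median-of-means estimates and barycentric spanners (Awerbuch and Kleinberg, 2004). A barycentric spanner of a finite set is a subset of at most $n$ points from which every point of the set is obtained with coefficients in $[-1,1]$. A maximum-volume basis of the span, chosen from the set, has this property.

Let $C_0\ge1$ be a sufficiently large constant, and set

$$L=\log(nT),\qquad\sigma^2=Q/T,\qquad\beta=C_0L\sqrt Q/T,\qquad\tau=n^5\beta .$$

**MEASURE$(y,e)$.** Play $y$ for $2\lceil8L\rceil+1$ batches of $\lceil32\sigma^2\|y\|^2/e^2\rceil$ rounds each. Return the median of the batch averages.

**PHASE$(\delta,e)$.** Compute an estimate $\hat\mu(y)$ for each active point, as follows.

- If $e\ge4\eta$, assign $0$ to all probes. Measure one active node, if there is one, with accuracy $e/2$, and assign the result to all nodes.
- Otherwise, in a coarse phase, measure a barycentric spanner of the active set with accuracy $e/n$, and extend linearly.
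- Otherwise, in a fine phase, measure each active point with accuracy $e$.

Set $\hat g(y)=\hat\mu(y)-\min_{y'\text{ active}}\hat\mu(y')$, and deactivate the points with $\hat g(y)>\delta$.

**Algorithm 1.** Initially all of $\mathcal V$ is active.

1. *Coarse phases.* Let $j\ge0$ be least with $2^j\tau\ge1$. Run PHASE$(\delta,\delta/(52k))$ for $\delta=2^j\tau,\dots,2\tau,\tau$.

2. *Shortlist.* For each probe $y$, take the last value $\hat g(y)$ computed for it. Let $\mathcal U$ be the set of linear functionals $\nu$ with
$$|\nu(y)-\hat g(y)-\tau|\le\frac{\nu(y)}{13k}\quad\text{for all probes }y\in\mathcal V.\tag{2}$$
Deactivate each node $\bar z_v$ unless, for some $\nu\in\mathcal U$, the vector $z_v$ minimizes $\nu$ among the unnormalized nodes.

3. *Fine phases.* Starting from $\delta=\min(\tau,1)$, run PHASE$(\delta,\delta/4)$ and halve $\delta$, as long as $\delta\ge16\beta$. Afterwards play any active point.

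Interrupt this procedure after $\lceil T/2\rceil$ rounds, and fill the remaining rounds by repeating the plays made so far in order. If the active set is ever empty, play any point of $\mathcal V$.

## 4. Analysis

We first derive Theorem 2 from five lemmas, which are proved in Section 4.1.

**Lemma 5** *On unnormalized nodes $|N-1|\le\eta$, and on unnormalized probes $n^{-9}\le N\le kn^{-9}$. In $\mathcal V$, the nodes are within $\eta$ of $\mathbf u$ and the probes are within $\eta$ of $0$. Moreover $\|N\|\le n^7$, $\|p_s\|\le n^{16}$ and $p_s(\bar z_w)=0$. On $\mathcal K$ we have*

$$0\le u\le2,\qquad p_s\ge0,\qquad|b_s|\le u+p_s.\tag{3}$$

In particular, $\mathcal K$ lies in the unit ball. The last inequality in (3) says that a point informative about $b_s$ is either noisy or penalized.

**Proof of Theorem 2(b).** Fix $1\le S\le k$; the theorem is the case $S=k$. Let $m=\lfloor T/S\rfloor$ and $\Delta=1/\sqrt{640m}$. Draw a uniform leaf $w$. Independently, draw i.i.d. variables $\zeta_t$ with density $\cos^2(\pi x/2)$ on $[-1,1]$. In the $s$-th block of $m$ rounds, set

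$$f_t=\frac\sigma4\,\zeta_t\,(u+n^{-7}N)+d_t,\qquad d_t=\frac{\sigma\Delta}4\,(n^{30}p_s-w_sb_s).\tag{4}$$

In any leftover rounds, set $d_t=0$.

We have $m\ge T/n\ge n^{92}$, $\|u+n^{-7}N\|\le3$ and $\|n^{30}p_s-w_sb_s\|\le2n^{46}$. Hence $\|f_t\|\le\sigma\le1$ and $Q_T\le\sum_t\|f_t\|^2\le Q$. Also $\sum_t\|d_t\|^2\le n^{92}Q/m\le n^{93}Q/T$.

**Lemma 6** *In each block, the expected cost of any player exceeds that of $\bar z_w$ by at least $\sigma\Delta m/32$.*

Leftover rounds contribute zero in expectation. Since $Sm\ge T/2$, the expected regret is at least

$$\frac{S\sigma\sqrt m}{32\sqrt{640}}\ge\frac{\sqrt{SQ}}{1200}.\qquad∎$$

**Proof of Theorem 2(a).** The following lemma is the reason that a fixed mean cannot pose many problems at once.

**Lemma 7** *Let $\mathcal U$ be a set of linear functionals that are positive on the unnormalized probes. Suppose any two members agree on each probe within a factor $\gamma=1+1/(6k)$. Suppose also that the values of each member on different probes agree within a factor $R$. Then the nodes that minimize some member of $\mathcal U$ occupy at most $3+\log_{3/2}(kR)$ depths, with at most two nodes at each depth.*

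Next we control the estimates. Write $\mu^*=\min_{\mathcal K}\mu$ and $g(y)=\mu(y)-\mu^*$.

**Lemma 8** *With probability $1-O(1/T)$, every completed call MEASURE$(y,e)$ in Algorithm 1 returns $\mu(y)$ within error $e$.*

**Lemma 9** *On the event of Lemma 8, $\sum_tg(y_t)=O(L\sqrt Q)$.*

Let $\mu_t$ be the mean of the vectors that remain after round $t$. By Section 2.1, $\mathbf E\|\mu_t-\mu\|\le\sigma/\sqrt{T-t}$. Therefore

$$\mathbf E\sum_tf_t(y_t)=\mathbf E\sum_t\mu_{t-1}(y_t)\le\mathbf E\sum_t\mu(y_t)+2\sqrt Q.$$

The best fixed point costs $T\mu^*$, and the failure event of Lemma 8 contributes $O(1)$. Lemma 9 now gives the bound for random order.

For i.i.d. costs, put $\mu_t=\mu=\mathbf Ef_1$. The proofs of Lemmas 8 and 9 then apply unchanged. The best point in hindsight has expected cost at least $T\mu^*-\mathbf E\|\sum_t(f_t-\mu)\|\ge T\mu^*-\sqrt Q$. ∎

**Proof of Corollary 3.** For the upper bound, restart Algorithm 1 in each block with budget $Q/S$. The total regret is at most the sum of the block regrets. For the lower bound, use (4). Each block has variation at most $m\sigma^2=Q/S$, and shuffling within blocks does not change the law of the sequence. ∎

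### 4.1 Proof of Main Lemmas

**Proof [Lemma 5]** The coordinates of an increment in (1) have absolute sum at most $1+12k^2+26k^3\le39k^3$. Those of $z_v-\mathbf u$ therefore have absolute sum at most $n^4$. This gives $|N(z_v)-1|\le\eta$ and

$$\|\bar z_v-\mathbf u\|\le\frac{n^{-11}+\eta/2}{1-\eta}\le\eta .$$

A probe has $u=0$, has $\sum_sa_s\in[1,k]$, and has length at most $kn^{-15}$. Its normalization thus has length at most $kn^{-6}\le\eta$. The bounds on $u$ follow. For the norms,

$$\|N\|\le2+\sqrt k\,n^6\le n^7,\qquad\|p_s\|\le12k(k+1)+\sqrt k\,n^{15}\le n^{16}.$$

On the probes,

$$p_s(\mathbf a_r\pm\mathbf b_r)=\mathbf 1[r=s],\qquad p_s(\mathbf q_j^\pm)=\mathbf 1[j<s]\,(1\mp w_j).$$

Since $p_s(\mathbf A_j)=\mathbf 1[j\le s]$, the increment (1) changes $p_s$ by at least $-12\max(s-r+1,0)$, with equality along the path to $w$. These lower bounds sum to $-6s(s+1)=-p_s(z_\emptyset)$. Hence $p_s\ge0$ on all nodes, and $p_s(z_w)=0$.

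On unnormalized nodes, $|b_s|\le1=u$. The only probes with $b_s\ne0$ have $|b_s|=p_s=1$. The inequalities $p_s\ge0$ and $|b_s|\le u+p_s$ are preserved by nonnegative combinations, so they hold on $\mathcal K$. ∎

**Proof [Lemma 6]** Fix the block $s$ and condition on all $w_j$ with $j\ne s$. Let $P_\pm$ be the laws of the history through this block when $w_s=\pm1$. Earlier blocks do not depend on $w_s$, and neither does $p_s$. All sums below run over block $s$. Put $\Pi=\mathbf E\sum_tp_s(y_t)$, where the expectation includes $w_s$.

The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. A shift of the noise by $\theta$ therefore has $h\le\pi^2\theta^2/8$.

At a point $y$, changing $w_s$ amounts to shifting $\zeta_t$ by

$$\frac{2\Delta|b_s(y)|}{u(y)+n^{-7}}\le2\Delta\big(1+n^7p_s(y)\big),$$

by (3). Since $p_s(y)\le n^{16}$, this gives $h_t\le10\Delta^2(1+n^{30}p_s(y_t))$. By Lemma 1,

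$$H:=h(P_+,P_-)\le10\Delta^2(m+n^{30}\Pi).$$

Let $\tilde b$ be $b_s$ clipped to $[-2,2]$. By (3), $|b_s-\tilde b|\le p_s$. Also

$$\mathbf E\sum_tw_s\tilde b(y_t)\le2m\,\mathrm{TV}(P_+,P_-)\le m\big(\tfrac14+4\,\mathrm{TV}(P_+,P_-)^2\big)\le m\big(\tfrac14+8H\big).$$

Using $80\Delta^2m=1/8$, we obtain

$$\mathbf E\sum_tw_sb_s(y_t)\le\tfrac38m+\big(\tfrac18n^{30}+1\big)\Pi\le\tfrac38m+n^{30}\Pi .$$

By (4), the player's expected cost is at least $-\frac{\sigma\Delta}4\cdot\frac38m$.

The point $\bar z_w$ has $p_s=0$ and $w_sb_s=1/N(z_w)\ge1/2$. Its expected cost is therefore at most $-\frac{\sigma\Delta}4\cdot\frac12m$. Subtracting proves the lemma. ∎

**Proof [Lemma 7]** For $\nu\in\mathcal U$, define

$$\alpha_s=\nu(\mathbf a_s),\qquad A_j=\nu(\mathbf A_j),\qquad C_r=12\sum_{j\ge r}A_j,\qquad U_r=26k\sum_{j<r}\min_\pm\nu(\mathbf q_j^\pm).$$

Positivity on the probes gives $|\nu(\mathbf b_s)|<\alpha_s$. Thus $A_j$ and $C_r$ are decreasing, $U_r$ is increasing, and $C_r\le12kA_r$. Each $\alpha_s$ is the average of two probe values. Hence all these quantities agree within a factor $\gamma$ between members of $\mathcal U$, and $A_1/A_k\le kR$. Note that $\gamma^2\le1+1/(2k)\le5/4$.

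Suppose $z_v$ minimizes $\nu$ and has depth $r\ge1$. Comparison with its parent in (1) gives

$$U_r\le26k\sum_{j<r}\nu(\mathbf q_j^{v_j})\le C_r+A_r\le13kA_r.\tag{5}$$

For $j<r$, it follows that $\nu(\mathbf q_j^{v_j})\le A_{j+1}/2$. The values $\nu(\mathbf q_j^\pm)$ sum to $2A_{j+1}$, so the value for the opposite sign is at least three times as large. Since $\gamma^2<3$, the sign $v_j$ is the strictly cheaper one for every member of $\mathcal U$. The depth therefore determines $v_1,\dots,v_{r-1}$, which leaves at most two nodes per depth.

If $r<k$, also compare $v$ with $(v_1,\dots,v_{r-1},x,1)$, where the sign $x$ minimizes $\nu(\mathbf q_r^x)$. By (1),

$$0\le2\alpha_r+\alpha_{r+1}-C_{r+1}+U_{r+1},\quad\text{so}\quad U_{r+1}\ge C_{r+1}-2A_r.\tag{6}$$

Let $r'$ be the largest depth that occurs, attained for $\nu'\in\mathcal U$. Use primes for the quantities of $\nu'$. Suppose that a depth $1\le r\le r'-2$ occurs for $\nu$. By (6), (5) and monotonicity,

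$$C_{r+1}-2A_r\le U_{r+1}\le\gamma U'_{r'}\le\gamma(C'_{r'}+A'_{r'})\le\gamma^2(C_{r+2}+A_{r+1})\le C_{r+2}+8A_{r+1}.$$

Since $C_{r+1}=C_{r+2}+12A_{r+1}$, we get $A_r\ge2A_{r+1}$. Consequently $A'_r\ge\frac32A'_{r+1}$.

The decreasing sequence $A'_1,\dots,A'_k$ has at most $\log_{3/2}(kR)$ such drops. The only other possible depths are $0$, $r'-1$ and $r'$. ∎

**Proof [Lemma 8]** Normalize the basis of Section 3.1 to an orthonormal one. We have $\mu_t-\mu=-\frac1{T-t}\sum_{i\le t}(f_i-\mu)$. Apply Bernstein's inequality with $v=Q$ to each coordinate and each $t\le T/2$. If $C_0$ is large enough, then with probability $1-O(1/T)$ all these coordinates of $\mu_t-\mu$ have absolute value at most $\beta$. By Lemma 5,

$$|\mu_t(y)-\mu(y)|\le\beta/2+\eta\sqrt n\,\beta\le\beta\qquad(y\in\mathcal V,\ t\le T/2).$$

Every accuracy $e$ passed to MEASURE is at least $2\beta$, so this bias is at most $e/2$.

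Consider a batch that starts after round $t\le T/2$ and is scheduled to finish before the interruption. Given the past, the remaining vectors have variance at most $Q/(T-t)\le2\sigma^2$. The batch average therefore has conditional mean $\mu_t(y)$ and conditional variance at most $e^2/16$. By Chebyshev's inequality, it deviates from $\mu_t(y)$ by more than $e/2$ with conditional probability at most $1/4$.

By the Azuma–Hoeffding inequality, the probability that at least half the batches of a call deviate is at most $\exp(-2L)\le T^{-2}$. There are at most $T$ calls, so a union bound completes the proof. ∎

**Proof [Lemma 9]** Repeating the plays at most doubles the sum, so we consider only the rounds before the interruption.

*Elimination.* By Lemmas 5 and 8, every estimate in PHASE$(\delta,e)$ has error at most $e\le\delta/4$. Call the cost under $\mu$ of a point, minus that of the best active point, its *excess*. Then $\hat g$ is within $2e$ of the excess. Therefore:

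- the best active point survives the phase;
- every survivor has excess at most $2\delta$;
- every removed point has excess at least $\delta/2$.

Since $g\le2$, induction shows that every point played in a phase has excess at most $4\delta$. During the coarse phases, the excess equals $g$.

*The shortlist contains a good point.* Let $\nu=\mu+(\tau-\mu^*)N$, so that $\nu=g+\tau$ on $\mathcal K$. For a probe $y$, let $\delta$ belong to the last coarse phase in which it was active. Either $\delta=\tau$ or $g(y)\ge\delta/2$. In both cases

$$|\hat g(y)-g(y)|\le\frac{\delta}{26k}\le\frac{g(y)+\tau}{13k}.$$

Thus $\nu\in\mathcal U$.

If a probe is optimal for $\mu$, it remains active. Otherwise some node $\bar z_{v^*}$ is optimal. Let $z_v$ minimize $\nu$ among the unnormalized nodes. Then

$$N(z_v)\big(g(\bar z_v)+\tau\big)\le N(z_{v^*})\,\tau,$$

so $g(\bar z_v)\le3\eta\tau=3\beta$. This node survives every coarse phase, because $3\eta\tau+2e\le\delta$. In either case, the best point active after step 2 has $g\le3\beta$.

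*The shortlist is short.* By (2), members of $\mathcal U$ are positive on the probes. They agree on each probe within a factor $(13k+1)/(13k-1)\le\gamma$.

The numbers $\hat g(y)+\tau$ lie in $[\tau,2\tau+3]$, and $\tau\ge1/T$. Undoing the normalization changes ratios by at most a factor $k$. Lemma 7 thus applies with $R=O(kT)$, and leaves $O(\min(L,k))$ nodes. After step 2 there are therefore $O(n)$ active points, and

$$\sum_{y\text{ active}}\|y\|^2=O(L)+4k\eta^2=O(L).$$

*Counting the plays.* A call MEASURE$(y,e)$ uses $O(L\sigma^2\|y\|^2/e^2)+O(L)$ rounds. We first sum the terms containing $\sigma^2$.

A coarse phase uses $O(n^5L\sigma^2/\delta^2)$ such rounds, each of excess at most $4\delta$. The coarse phases together contribute

$$O(n^5L\sigma^2/\tau)=O(\sqrt Q).$$

A fine phase uses $O(L^2\sigma^2/\delta^2)$ such rounds. The fine phases together contribute

$$O(L^2\sigma^2/\beta)=O(L\sqrt Q).$$

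The remaining terms amount to $O(L)$ rounds in a phase with $e\ge4\eta$. In any other phase they amount to $O(nL)$ rounds, and there $\delta=O(n\eta)$. Each such round has excess at most $\min(4\delta,2)$, and at most one phase has $\delta>2$. Summing the geometric series gives $O(L)$.

After the fine phases, every active point has excess $O(\beta)$. These rounds, together with the gap $3\beta$ of the best active point, contribute $O(\beta T)=O(L\sqrt Q)$. ∎

## 5. The Largest Possible Gap: Proof of Theorem 4

We use the Bayesian method of Russo and Van Roy (2016), which Bubeck et al. (2015) applied to adversarial bandits. The principle that adversarial regret is controlled by the complexity of a convex stochastic class and the entropy of the decision set is due to Foster et al. (2022). We give a direct argument that starts from the assumed regret bound.

We need one published result (Lattimore and Szepesvári, 2019, Theorem 1). For finitely many actions, bounded costs and arbitrary feedback, the minimax regret against oblivious sequences equals the supremum of the optimal Bayesian regret over finitely supported priors.

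Fix such a prior. We may assume $T\ge n$, since otherwise the trivial bound $2T$ suffices. Choose a $1/T$-net of $\mathcal V$ with at most $(3T)^n$ points, and let $X$ be its best point in hindsight. Comparing with $X$ changes the regret by at most $1$.

### 5.1 Analysis

Fix a round $t$ and the history before it. Let $P$ be the conditional law of $f_t$, and let $P_x$ be its law given also $X=x$. Let $\mu$ and $\mu_x$ be their means. Put

$$\mu^*=\min_{\mathcal V}\mu,\qquad G_x=\mu^*-\mu_x(x)\le2.$$

Let $h_x(y)$ be the value of $h$ between the laws of $f_t(y)$ under $P$ and $P_x$. Since costs lie in $[-1,1]$, we have $|\mu_x(y)-\mu(y)|\le\sqrt{8h_x(y)}$.

Simulate the given $m$-round algorithm on i.i.d. costs from $P$, and let $\pi_m$ be the law of its play in a uniformly random round. By assumption,

$$\mathbf E_{\pi_m}\mu-\mu^*\le\kappa/\sqrt m.\tag{7}$$

**Claim 1** *If $G_x\ge3\kappa/\sqrt m$, then $\mathbf E_{\pi_m}h_x>1/(128m)$.*

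**Proof** Suppose not. Let $\mathcal E$ be the event that the simulated plays satisfy $\sum_ih_x(y_i)\le1/32$. By Markov's inequality, $\mathcal E$ has probability at least $3/4$ under i.i.d. costs from $P$.

Stop the simulation, before giving feedback, as soon as a play takes this sum above $1/32$. This does not change the probability of $\mathcal E$ under either law. By Lemma 1, the stopped histories under $P$ and $P_x$ have $h\le1/32$, and hence $\mathrm{TV}\le1/4$. So $\mathcal E$ has probability at least $1/2$ under $P_x$.

On $\mathcal E$, the Cauchy–Schwarz inequality gives $\sum_i\mu_x(y_i)\ge m\mu^*-\sqrt m/2$. The quantity $\sum_i\mu_x(y_i)-m\min_{\mathcal V}\mu_x$ is always nonnegative, and its expectation under $P_x$ is at most $\kappa\sqrt m$. Thus

$$\kappa\sqrt m\ge\tfrac12\big(mG_x-\sqrt m/2\big).$$

This gives $G_x<3\kappa/\sqrt m$, a contradiction. ∎

Let $M=4^J$ be the largest power of four not exceeding $T/n$. In round $t$, play from the following mixture $\pi$ of $\pi_1,\pi_4,\dots,\pi_M$. Give weight $\frac12\sqrt{m/M}$ to each $m<M$, and give the remaining weight, which is at least $1/2$, to $M$. By (7),

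$$\mathbf E_\pi\mu-\mu^*\le(J+1)\kappa/\sqrt M.$$

Suppose $G_x\ge3\kappa/\sqrt M$, and take the least power of four $m$ with $G_x\ge3\kappa/\sqrt m$. Since $G_x\le2$, we have $m>1$, and so $G_x<6\kappa/\sqrt m$. Claim 1 gives

$$\mathbf E_\pi h_x\ge\frac1{256\sqrt{mM}}\ge\frac{G_x}{1536\,\kappa\sqrt M}.$$

For every $x$, therefore,

$$G_x\le3\kappa/\sqrt M+1536\,\kappa\sqrt M\;\mathbf E_\pi h_x .$$

Average over the conditional law of $X$. Since $\mathrm{KL}\ge2h$, the average of $\mathbf E_\pi h_x$ is at most $I_t$, the conditional mutual information between $X$ and $(y_t,f_t(y_t))$. The conditional regret of the round is thus at most

$$(J+4)\kappa/\sqrt M+1536\,\kappa\sqrt M\,I_t.$$

By the chain rule, $\sum_t\mathbf EI_t\le n\log(3T)$. Summing over $t$ and using $T/(4n)\le M\le T/n$ gives Bayesian regret $O(\kappa\sqrt{nT}\log T)$. The minimax theorem completes the proof. ∎

## 6. Conclusions and Open Problems

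Variation bounds under bandit feedback cannot in general be sharpened to the stochastic rate of the decision set. On one polytope, for large polynomial horizons, reordering the costs changes the regret by a factor of $\sqrt n$ up to logarithms. When $Q=T$, Theorem 4 shows that this exponent is the largest possible. Three questions remain.

1. Does Theorem 4 extend to $Q\ll T$? Our lower bound covers all $1\le Q\le T$, but our converse does not.
2. Can order matter polynomially for online shortest paths? Our polytope was designed for the separation and is not presented as a routing problem.
3. How short can the horizon be while the gap remains $\sqrt n$ up to logarithms?

## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

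S. Bubeck, M. B. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In *ALT*, 2018.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

D. Ezer, A. Peled-Cohen, and Y. Mansour. Stochastic linear bandits with parameter noise. arXiv:2601.23164, 2026.

D. J. Foster, A. Rakhlin, A. Sekhari, and K. Sridharan. On the complexity of adversarial decision making. In *NeurIPS*, 2022.

D. Garber, G. Korcia, and K. Levy. Online convex optimization in the random order model. In *ICML*, 2020.

S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. In *NIPS*, 2016.

E. Hazan and S. Kale. Extracting certainty from uncertainty: Regret bounded by variation in costs. In *COLT*, 2008.

E. Hazan and S. Kale. Better algorithms for benign bandits. *JMLR*, 12:1287–1311, 2011.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58:13–30, 1963.

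S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. In *NeurIPS*, 2020.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 17, 2016.

S. Sachs, H. Hadiji, T. van Erven, and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. In *NeurIPS*, 2022.

O. Shamir. On the complexity of bandit linear optimization. In *COLT*, 2015.
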